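# A Fixed-Parameter Algorithm for Learning Range Restricted Horn Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that exactly learns *range restricted Horn expressions* from entailment, using *membership* and *equivalence* queries. For target clauses with at most $k$ variables and $t$ terms, the best earlier bounds contain factors $t^k$ and $t^{3k}$. The new algorithm runs in time $k^{2k}$ times a polynomial whose degree depends only on the arity of the predicates. Thus, for bounded arity, the class is fixed-parameter learnable in the number of variables. The result extends to closed Horn expressions. We also prove an unconditional lower bound. For algorithms that, like this one, propose only hypotheses implied by the target, the factor $k^{2k}$ cannot be replaced by $k^{\gamma k}$ for any $\gamma<1$.

## 1 Introduction

This paper studies the exact identification of a first order Horn expression $T$ by a learner who can ask whether $T$ implies a clause and whether $T$ is equivalent to a hypothesis. The model is called *learning from entailment* [FP93]. Propositional Horn expressions are learnable in polynomial time [AFP92, FP93]. In first order logic, Khardon gave algorithms for function free expressions [Kha99a] and range restricted expressions [Kha99b]. Arias and Khardon [AK00, Theorem 30] improved the latter result. In [AK02] they improved it again and extended it to closed Horn expressions.

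Let $k$ and $t$ bound the number of variables and of terms in a target clause. To our knowledge, the best published bounds are those of [AK02]. They contain a factor $t^k$ for equivalence queries and $t^{3k}$ for membership queries. There are two causes: the variables of a clause can be unified with its terms in up to $t^k$ ways, and two examples can be paired in up to $t^k$ ways. The number of pairings can indeed be exponential [AK04], while the VC dimension lower bounds of [AK06] are polynomial. Whether the dependence on $k$ can be made polynomial is recorded as an open question in [KLOW18]. Polynomial algorithms are known under acyclicity assumptions [Ari97, RT98], which we do not make.

Our main result, Theorem 18, removes $t$ from the base of these exponentials. The factors become $k^k$ and $k^{2k}$. The second also governs the running time, because the algorithm performs no subsumption tests. For bounded arity and a target of length $\|T\|$, learning therefore takes polynomial time whenever $k=O(\log\|T\|/\log\log\|T\|)$, however many terms the clauses contain. Theorem 24 and Corollary 25 show that a factor $k^{\Theta(k)}$ is necessary for algorithms whose hypotheses are implied by the target.

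Several ingredients come from earlier work. The ordered sequence of counterexamples and the form of its invariant are due to [AFP92], and were brought to first order logic in [Kha99a, AK00]. Generalising and dropping terms is taken from [AK00]. Our pairing is a variant of the least general generalisation (*lgg*) of [Plo70]. Minimising a whole *lgg* or direct product is the method used for non-recursive rules in [RT97, CDK13]. With recursive rules, that method may simply return a copy of one of its inputs. The new ingredients are a pairing that keeps the variables of the current counterexample fixed, and a proof that progress can then be made even when a copy is returned.

Section 2 fixes notation. Section 3 describes the algorithm and Section 4 analyses it. Section 5 treats closed expressions, Section 6 proves the lower bound, and Section 7 compares the results with earlier ones.

## 2 Preliminaries

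### 2.1 Range Restricted Horn Expressions

The learner knows a finite signature of predicate and function symbols. Constants are function symbols of arity 0. All clauses in this paper are definite and universally quantified. A clause $C=(P\to b)$ has a finite set of atoms $ant(C)=P$ as its antecedent and an atom $con(C)=b$ as its consequent. A *Horn expression* is a finite conjunction of clauses. The *length* of a clause or expression is its number of symbol occurrences.

We write $Terms(\cdot)$ for the set of terms occurring in an object, subterms included. We write $Atoms(U)$ for the set of atoms whose arguments lie in $U$. A clause $P\to b$ is *range restricted* if $Terms(b)\subseteq Terms(P)$, and an expression is range restricted if all its clauses are. Substitutions act on the right, so $\phi\psi$ means $\phi$ followed by $\psi$.

A set of atoms $Z$ is *stable* under $T$ if, for all $C\in T$ and all $\theta$, $ant(C)\theta\subseteq Z$ implies $con(C)\theta\in Z$. *Forward chaining* adds such missing consequents one at a time. The following fact is standard.

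**Lemma 1** *Let $T$ be range restricted and let $P$ be a finite set of atoms. Forward chaining from $P$ ends with the least stable set $Z\supseteq P$, and $Z\subseteq Atoms(Terms(P))$. Moreover, $T\models P\to b$ if and only if $b\in Z$.*

*Proof.* Forward chaining is sound, and by range restriction it creates no terms. Suppose $b\notin Z$, and let $U=Terms(P\to b)$. Take the domain $U\cup\{*\}$. Interpret $f(u_1,\dots,u_r)$ as itself if it belongs to $U$ and as $*$ otherwise, and make exactly the atoms of $Z$ true. An assignment satisfying the antecedent of a clause of $T$ gives none of its terms the value $*$. It is therefore a substitution sending that antecedent into $Z$. Hence we have a model of $T$ that falsifies $P\to b$. ■

### 2.2 The Learning Model

Let $T$ be the target. The membership oracle $EntMQ(C)$ tells whether $T\models C$. The equivalence oracle $EntEQ(H)$ answers "Yes" if the Horn expression $H$ is logically equivalent to $T$. Otherwise it returns a *counterexample*, which is any clause implied by exactly one of $T$ and $H$. The learner must output an expression equivalent to $T$. Its running time includes writing the queries and reading the answers.

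### 2.3 Some definitions

**Definition 1 (Frame)** A *frame* is a pair $X=[U_X,P_X]$, where $U_X$ is a finite set of terms closed under subterms and $P_X\subseteq Atoms(U_X)$.

**Definition 2 (Saturated frame)** Put
$$rhs(X)=\{b\in Atoms(U_X)\setminus P_X \mid T\models P_X\to b\},\qquad \overline X=[U_X,\;P_X\cup rhs(X)].$$
The frame $X$ is *saturated* if $rhs(X)=\emptyset$, and *unsaturated* otherwise.

The frame $\overline X$ is saturated, and can be computed with one membership query per atom over $U_X$.

**Definition 3 (Map)** A *map* $\phi:Y\to X$ is a substitution for the variables of $Y$ such that $U_Y\phi\subseteq U_X$ and $P_Y\phi\subseteq P_X$. It is

- *onto* if $U_Y\phi=U_X$ and every non-variable term of $X$ is the image of a non-variable term of $Y$;
- an *embedding* if it is injective on $U_Y$ and, for $b\in Atoms(U_Y)$, $b\phi\in P_X$ implies $b\in P_Y$;
- a *renaming* if it is an onto embedding;
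- *faithful* if $rhs(Y)\phi\subseteq rhs(X)$.

Each of these properties is preserved by composition.

**Lemma 2**

1. *Every map $Y\to X$ is also a map $\overline Y\to\overline X$.*
2. *Embeddings are faithful. Hence a frame that embeds in a saturated frame is saturated.*
3. *A renaming is a bijection between the variables of the two frames, and its inverse is a map.*

*Proof.* Part 1 holds because an implied clause remains implied after applying a substitution and enlarging the antecedent. Part 2 follows from part 1 and the definition of an embedding. For part 3, each non-variable term has exactly one preimage, and this is not a variable. Thus variables correspond bijectively to variables. The inverse preserves atoms because the map is an embedding. ■

**Definition 4 (Anchors)** We reserve variables $y_1,y_2,\dots$, called *anchors*. All other variables are *ordinary*. A frame or atom is *anchored* if all its variables are anchors. A map $\phi:Y\to X$ is *rigid* if, for every $u\in U_Y$ and every anchor $y$,
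$$u\phi=y\iff u=y.$$

Thus a rigid map fixes the anchors and sends no other term to an anchor. Compositions of rigid maps are rigid.

## 3 The Algorithm

The algorithm is shown in Figure 1. It stores a sequence $S$ of frames, each with its set $rhs$, and builds the hypothesis from them. It uses two operations, defined below. *Minimisation* takes an unsaturated frame $X$ and returns a frame $min(X)$ with an embedding into $X$. *Pairing* takes frames $A,X$ and returns a frame $A\otimes X$ with a map to each of them.

> 1\. Start with $S$ and $H$ empty.
>
> 2\. While $EntEQ(H)$ returns a counterexample $P\to b$:
>
> - **(a)** Set $E=[Terms(P\to b),P]$.
> - **(b)** Set $X=min(E)$ and rename its variables to $y_1,y_2,\dots$ in any order. Let $\pi:X\to E$ be the resulting embedding.
> - **(c)** Find the first $A$ in $S$ such that $A\otimes X$ and $\overline A\otimes X$ are both unsaturated. If there is none, append $X$ to $S$ and go to (h).
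> - **(d)** Set $Y=min(A\otimes X)$, with its maps $\alpha:Y\to A$ and $\xi:Y\to X$.
> - **(e)** If $\alpha$ is not a renaming, and either $\alpha$ is onto or $\xi$ is a renaming, replace $A$ by $Y$ in $S$ and go to (h).
> - **(f)** If $\alpha$ is a renaming, let $\sigma=\alpha^{-1}\xi:A\to X$ and do the following.
>   - i. If $b'\sigma\notin P_X$ for some $b'\in rhs(A)$, add $b'\sigma\pi$ to $P_E$ and go to (b).
>   - ii. Otherwise reset $Y$ to $min(\overline A\otimes X)$, and $\xi$ to its map to $X$.
> - **(g)** Set $X$ to $Y$ and $\pi$ to $\xi\pi$. Rename the variables of $X$ to $y_1,y_2,\dots$, adjust $\pi$ accordingly, and go to (c).
> - **(h)** Set $H=\bigwedge\{P_A\to b' \mid A\in S,\ b'\in rhs(A)\}$.
>
> 3\. Return $H$.

Figure 1: The learning algorithm

Every map tested in steps (e) and (f) is given explicitly. The algorithm never searches for a substitution.

### 3.1 Minimising the counterexample

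A variable of $X$ is *isolated* if it occurs in no other term of $U_X$. We define the *reduction* $X/u$ for two kinds of term $u\in U_X$.

- If $u$ is not a variable, replace all its occurrences in $U_X$ and $P_X$ by a new ordinary variable. The proper subterms of $u$ stay in the term set. Sending the new variable back to $u$ gives a rigid embedding $X/u\to X$.
- If $u$ is an isolated variable, delete it and all atoms containing it. The identity is a rigid embedding $X/u\to X$.

**Definition 5 (Minimal frame)** A frame is *minimal* if it is unsaturated and all its reductions are saturated.

> 1. For each non-variable term $u$ of $X$, from longest to shortest: if $X/u$ is unsaturated, set $X$ to $X/u$.
> 2. For each isolated variable $u$ of the resulting frame: if $X/u$ is unsaturated, set $X$ to $X/u$.
> 3. Return $X$, $rhs(X)$ and the composition of the embeddings used.

Figure 2: The minimisation procedure

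### 3.2 Pairings

Call $u\in U_A$ and $v\in U_X$ *compatible* if they are the same anchor or if neither is an anchor. For compatible terms define $u\sqcap v$ as follows.

- If $u=v$ is an anchor, then $u\sqcap v=u$.
- If $u=f(u_1,\dots,u_r)$, $v=f(v_1,\dots,v_r)$ and every pair $u_i,v_i$ is compatible, then $u\sqcap v=f(u_1\sqcap v_1,\dots,u_r\sqcap v_r)$.
- Otherwise $u\sqcap v$ is a new ordinary variable $z_{u,v}$.

Let $\pi_A$ and $\pi_X$ fix the anchors and send $z_{u,v}$ to $u$ and to $v$, respectively. By induction, $(u\sqcap v)\pi_A=u$ and $(u\sqcap v)\pi_X=v$.

**Definition 6 (Pairing)** The terms of $A\otimes X$ are all the terms $u\sqcap v$. Its atoms are all atoms $b$ over these terms such that $b\pi_A\in P_A$ and $b\pi_X\in P_X$.

This is a frame with at most $|U_A||U_X|$ terms. Both projections are rigid maps, since an anchor is compatible only with itself. If $Y=min(A\otimes X)$, composing its embedding with the projections gives rigid maps $\alpha:Y\to A$ and $\xi:Y\to X$. For every $b\in Atoms(U_Y)$ they satisfy
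$$b\in P_Y\iff b\alpha\in P_A\ \text{ and }\ b\xi\in P_X. \tag{1}$$

**Example 1** Let $c,d$ be constants, $P_A=\{p(y_1,f(y_1),f(c))\}$ and $P_X=\{p(y_1,f(y_2),f(d))\}$. The only atom of $A\otimes X$ is $p(y_1,z_{f(y_1),f(y_2)},f(z_{c,d}))$. The usual *lgg* would keep $f$ in the second argument and introduce a variable for the pair $y_1,y_2$. Its projections would not be rigid.

## 4 Proof of correctness

Let $s$ be the number of predicates, $a$ their maximum arity, and $m$ the number of clauses of $T$. Every clause of $T$ has at most $k$ variables and $t$ terms. Every counterexample has at most $e$ terms and length at most $\ell$. We take all these bounds to be at least 1, and put
$$M=m(k+1)^k=O(mk^k),\qquad n=st^a+t=O(st^a).$$
The algorithm does not need to know $m$, $k$ or $t$.

**Definition 7 (Covering and violating)** A frame $X$ *covers* a clause $C$ via $\theta$ if $Terms(C)\theta\subseteq U_X$ and $ant(C)\theta\subseteq P_X$. It *violates* $C$ via $\theta$ if, in addition, $con(C)\theta\notin P_X$.

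**Definition 8 (Type)** A *type* is a pair $(C,\rho)$, where $C\in T$ and $\rho$ assigns an element of $\{y_1,\dots,y_k,*\}$ to each variable of $C$. A frame covers (violates) this type if it covers (violates) $C$ via some $\theta$ such that $\rho(x)=x\theta$ when $x\theta$ is an anchor, and $\rho(x)=*$ otherwise.

There are at most $M$ types. A type does not record which non-anchor term a variable is sent to, and this is why its count does not involve $t$.

### 4.1 Brief description

The algorithm stops only when its hypothesis is accepted, so it suffices to bound its work. Minimal frames have at most $t$ terms and $k$ variables, and chains of proper onto maps between them are short (Corollary 7 and Lemma 8). Step (g) extends such a chain (Lemma 12), so each counterexample soon leads to a change in $S$. Distinct elements of $S$ violate distinct types, so $|S|\le M$ (Corollary 15). Finally, each position of $S$ changes only polynomially often (Lemma 16).

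### 4.2 Proof of correctness

**Lemma 3** *A frame $X$ is unsaturated if and only if it violates a clause of $T$.*

*Proof.* A violation of $C$ via $\theta$ gives $con(C)\theta\in rhs(X)$. Conversely, if $X$ is unsaturated then $P_X$ is not stable, by Lemma 1. So $ant(C)\theta\subseteq P_X$ and $con(C)\theta\notin P_X$ for some $C$ and $\theta$. Range restriction gives $Terms(C)\theta\subseteq U_X$. ■

We say that $\phi:Y\to X$ *misses* $u\in U_X$ in two cases: $u$ is a non-variable term that is not the image of a non-variable term, or $u$ is an isolated variable that is not the image of any term.

**Lemma 4** *A map $\phi:Y\to X$ that is not onto misses some term. If $\phi$ misses $u$, then it is the composition of a map $\phi':Y\to X/u$ with the embedding $X/u\to X$. If $\phi$ is an embedding, so is $\phi'$.*

*Proof.* Suppose $\phi$ is not onto but misses no non-variable term. Then all non-variable terms of $X$ and all their arguments are images. A term that is not an image must therefore be an isolated variable, and $\phi$ misses it.

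If $u$ is a missed variable, take $\phi'=\phi$. Otherwise, let $\delta:U_X\to U_{X/u}$ be the replacement of $u$ by the new variable. We have $\delta(f(v_1,\dots,v_r))=f(\delta(v_1),\dots,\delta(v_r))$ unless $f(v_1,\dots,v_r)=u$. Define $x\phi'=\delta(x\phi)$ on variables. No non-variable term is sent to $u$, so induction gives $v\phi'=\delta(v\phi)$ for all $v\in U_Y$. Thus $\phi'$ is the required map. Both conditions for an embedding pass from a composition to its first factor. ■

**Lemma 5** *If $X$ is unsaturated and has at most $r\ge1$ terms, then $min(X)$ is minimal and is computed with $O(sr^{a+1})$ membership queries.*

*Proof.* There are at most $2r+1$ computations of $rhs$, each using at most $sr^a$ queries. The output $Y$ is unsaturated by construction.

Consider a reduction $Y/u$. The term corresponding to $u$ was tested in one of the two loops. (The second loop does not change which of the remaining variables are isolated.) Let $X'$ be the frame at that moment, and $u'$ the image of $u$ in $X'$. The reduction was rejected, so $X'/u'$ is saturated. The embedding $Y/u\to Y\to X'$ misses $u'$. By Lemma 4, $Y/u$ embeds in $X'/u'$, and by Lemma 2 it is saturated. ■

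**Lemma 6** *Let $X$ be minimal. A map $\phi:Y\to X$ that is not onto is a map $\overline Y\to X$. In particular, if $Y$ is unsaturated and $\phi$ is faithful, then $\phi$ is onto.*

*Proof.* By Lemma 4, $\phi$ factors through some $X/u$, which is saturated. By Lemma 2, the first factor maps $\overline Y$ to $X/u$. ■

**Corollary 7** *A minimal frame has at most $t$ terms and at most $k$ variables.*

*Proof.* By Lemma 3, a minimal frame $X$ violates some $C\in T$ via some $\theta$. This is a map from $Y=[Terms(C),ant(C)]$ to $X$, but not from $\overline Y$ to $X$. By Lemma 6 it is onto. A variable of $X$ can only be the image of a variable of $C$. ■

**Lemma 8** *Let $X_0\leftarrow X_1\leftarrow\dots\leftarrow X_r$ be minimal frames joined by onto maps, none of which is a renaming. Then $r\le n$.*

*Proof.* Let $\phi_i:X_r\to X_i$ be the composed map, and put
$$W_i=\{b\in Atoms(U_{X_r})\mid b\phi_i\in P_{X_i}\}.$$
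Then $W_{i+1}\subseteq W_i$ and $|U_{X_{i+1}}|\ge|U_{X_i}|$. Suppose both are equalities. The second makes $X_{i+1}\to X_i$ injective. Since every atom over $U_{X_{i+1}}$ has the form $b\phi_{i+1}$, the first then makes it an embedding. It would thus be a renaming. Hence $|W_i|-|U_{X_i}|$ strictly decreases with $i$, and it lies between $-t$ and $st^a$. ■

**Lemma 9** *If $A$ covers a type that $X$ violates, then $A\otimes X$ and $\overline A\otimes X$ are unsaturated.*

*Proof.* Let the type be $(C,\rho)$, with substitutions $\theta_A$ and $\theta_X$. For every $u\in Terms(C)$, the terms $u\theta_A$ and $u\theta_X$ are compatible. If $u$ is a variable, this holds because both substitutions agree with $\rho$. Otherwise neither term is an anchor.

Define $x\theta=x\theta_A\sqcap x\theta_X$ on variables. Induction gives $u\theta=u\theta_A\sqcap u\theta_X$ for all $u\in Terms(C)$. Also $\theta\pi_A=\theta_A$ and $\theta\pi_X=\theta_X$. Hence $A\otimes X$ violates $C$ via $\theta$. The same argument applies to $\overline A$, which also covers the type. ■

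**Lemma 10** *Let $Y=min(A\otimes X)$. Every type covered by $Y$ is covered by both $A$ and $X$. Every type violated by $Y$ is violated by at least one of them.*

*Proof.* If $Y$ covers $C$ via $\theta$, then $A$ and $X$ cover it via $\theta\alpha$ and $\theta\xi$. Rigidity preserves the type. If $con(C)\theta\notin P_Y$, then by (1) one of its two images is absent. ■

**Lemma 11** *Let $X$ be anchored, and let $\alpha:Y\to A$ and $\xi:Y\to X$ be rigid. If $\xi$ is a renaming, then $Y=X$ and $\alpha$ is the identity substitution.*

*Proof.* The renaming $\xi$ sends each variable of $Y$ to an anchor. By rigidity, the variable is that anchor. Thus $\xi$ is the identity and $Y=X$. The rigid map $\alpha$ fixes all these variables. ■

The frame $X$ and the elements of $S$ are always outputs of $min$, up to renaming. They are minimal provided that $min$ is applied only to unsaturated frames. The test in step (c) ensures this in steps (d) and (f). Lemma 13 will ensure it in step (b), by induction along the run.

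**Lemma 12** *On entry to step (g), the map $\xi:Y\to X$ is faithful and onto, and is not a renaming.*

*Proof.* There are two ways to reach step (g).

*Case 1: $\alpha$ is not a renaming.* Since the test in (e) failed, $\alpha$ is not onto and $\xi$ is not a renaming. By Lemma 6, $\alpha$ maps $\overline Y$ to $A$. So for $b\in rhs(Y)$ we have $b\alpha\in P_A$, and (1) gives $b\xi\notin P_X$. By Lemma 2, $b\xi\in rhs(X)$. Thus $\xi$ is faithful.

*Case 2: step (f)ii was executed.* Then $\sigma$ maps $\overline A$ to $X$. It fixes the anchors of $A$, because the two maps from which it was formed are rigid. The new frame $Y$ has a rigid map $\alpha'$ to the saturated frame $\overline A$, so $\alpha'$ maps $\overline Y$ to $\overline A$. As in Case 1, equation (1) shows that $\xi$ is faithful.

Suppose that $\xi$ is a renaming. By Lemma 11, $Y=X$ and $\alpha'$ is the identity. Then $\alpha'\sigma$ is a map $\overline X\to X$ that fixes every variable. This makes $X$ saturated, contrary to its minimality.

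In both cases $\xi$ is onto by Lemma 6. ■

**Lemma 13** *Throughout an iteration of the main loop, $E$ is unsaturated. Step (b) is executed at most $se^a$ times, and each execution is followed by at most $n+1$ executions of step (c) before the next visit to (b) or (h). The iteration appends or replaces exactly one element of $S$.*

*Proof.* Every clause of $H$ is implied by $T$. Hence the counterexample satisfies $T\models P\to b$ and $H\not\models P\to b$. We show that $H\models P\to b''$ for all $b''\in P_E$ at all times. This implies $b\in rhs(E)$, so $E$ is unsaturated.

The assertion holds after step (a), and only step (f)i changes $E$. There, $P_A\to b'$ is a clause of $H$ and $P_A\sigma\pi\subseteq P_E$. Adding $b'\sigma\pi$ therefore preserves the assertion.

The map $\pi$ is faithful after step (b), and remains so by Lemma 12. In step (f)i we have $b'\sigma\in rhs(X)$, so $b'\sigma\pi\in rhs(E)$ is a new atom. There are at most $se^a$ atoms over $U_E$, and $b$ is never added. This bounds the executions of (b). After each of them, Lemmas 12 and 8 allow at most $n$ executions of (g). So step (h) is reached, from either (c) or (e). ■

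**Lemma 14 (Invariant)** *Let $S=(A_1,A_2,\dots)$ at any point of the run. If $i<j$, then no type is both covered by $A_i$ and violated by $A_j$.*

*Proof.* We use induction on the changes to $S$. By Lemma 9, an element passed over in step (c) covers no type violated by the current $X$. This settles the case where $X$ is appended.

Suppose $A_j$ is replaced by $Y=min(A_j\otimes X)$. By Lemma 10, a type violated by $Y$ is violated by $A_j$ or by $X$. In the first case no earlier element covers it, by induction. In the second case none does because all earlier elements were passed over. A type covered by $Y$ is covered by $A_j$, so by induction no later element violates it. ■

**Corollary 15** *The sequence $S$ has at most $M$ elements.*

*Proof.* By Corollary 7, only the anchors $y_1,\dots,y_k$ are used. By Lemma 3, every element of $S$ therefore violates some type. It also covers that type, so by Lemma 14 no two elements violate the same one. ■

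**Lemma 16** *The algorithm makes at most $M(n+1)^2+1$ equivalence queries.*

*Proof.* By Lemma 13 and Corollary 15, it suffices to show that each position of $S$ is written at most $(n+1)^2$ times. Let $anc(A)$ be the set of anchored atoms of $P_A$. When $Y$ replaces $A$, the rigid map $\alpha$ fixes anchored atoms, so $anc(Y)\subseteq anc(A)$.

Suppose $\alpha$ is not onto. By the test in (e), $\xi$ is a renaming. By Lemma 11, $Y=X$ and $\alpha$ is the identity. By Lemma 6, $\alpha$ maps $\overline X$ to $A$. Consequently
$$\emptyset\ne rhs(X)\subseteq anc(A)\setminus anc(Y).$$
Since $|anc(A)|\le st^a$, at most $n$ replacements in one position are of this kind.

These replacements divide the history of the position into at most $n+1$ stretches. Within a stretch, each $\alpha$ is onto and is not a renaming. By Lemma 8, a stretch contains at most $n+1$ frames. ■

**Lemma 17** *An iteration of the main loop makes $O(s^2e^{2a+1}+Ms^3t^{3a+2}e^a)$ membership queries.*

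*Proof.* Step (b) costs $O(se^{a+1})$ queries. A pairing has at most $t^2$ terms. One pass through steps (c)–(g) tests at most $2M$ pairings and minimises at most two, so it costs $O(Mst^{2a+2})$. By Lemma 13, the total is
$$O\big(se^a\,(se^{a+1}+(n+1)Mst^{2a+2})\big).\qquad■$$

**Theorem 18** *The algorithm exactly learns every range restricted Horn expression with*
$$O(k^k\,m\,s^2t^{2a})$$
*equivalence queries and*
$$O(k^k\,m\,s^4t^{2a}e^{2a+1}+k^{2k}\,m^2s^5t^{5a+2}e^a)$$
*membership queries. Its running time is $k^{2k}\cdot\mathrm{poly}(m,s,t^a,e^a,\ell)$, where the degree of the polynomial is an absolute constant. Every hypothesis is range restricted and implied by the target.*

*Proof.* The query bounds follow from Lemmas 16 and 17. The clauses of $H$ are implied by $T$ by construction, and are range restricted by Lemma 1.

Every term of every frame has an instance occurring in a counterexample, so its length is at most $\ell$. Forming a pairing or reduction, testing a given map, and writing a membership query thus take polynomial time. Writing $H$ takes $M$ times a polynomial. Each iteration therefore takes $M$ times a polynomial, and there are at most $M(n+1)^2$ iterations. ■

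## 5 Closed Horn Expressions

The closed Horn expressions of [AK02] include the range restricted ones. They also include the *constrained* ones, whose clauses $P\to b$ satisfy $Terms(P)\subseteq Terms(b)$. We need only the following property of a closed expression $T$.

(∗) Whenever $T\models P\to b$, some forward chaining derivation of $b$ from $P$ uses only atoms in $Atoms(Terms(P\to b))$.

**Theorem 19** *The same algorithm exactly learns every Horn expression satisfying (∗), with the query and time bounds of Theorem 18. Its hypotheses are implied by the target.*

*Proof.* Apart from the claim that hypotheses are range restricted, Section 4 uses range restriction only in Lemma 3, to show that an unsaturated frame $X$ violates a clause. Take $b\in rhs(X)$ and a derivation of $b$ from $P_X$ as in (∗). Its first step applies some $C\in T$ via some $\theta$, with $ant(C)\theta\subseteq P_X$ and $con(C)\theta\in Atoms(U_X)\setminus P_X$. Since $U_X$ is closed under subterms, $Terms(C)\theta\subseteq U_X$. This is a violation. ■

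## 6 A Lower Bound

Let $\Sigma$ be the signature with one constant $0$, one binary function $f$ and one ternary predicate $p$. We construct an expression $T^*$ over $\Sigma$ with no short equivalent, and short random targets $T_w$ that are hard to distinguish from it. Answering queries according to a concept outside the class is a standard adversary method; see [HPRW96].

### 6.1 The expressions

Fix an integer $h\ge2$ and put $\lambda=h(h+1)$, $c=h\lambda^2$ and $d=c\lambda^2$. Let $q$ be large, let $k=(h+1)q$, and write $[q]=\{1,\dots,q\}$.

Choose a maximal set $V$ of permutations of $[q]$, any two of which differ in more than $d$ places. At most $q^d$ permutations differ from a given one in at most $d$ places. Hence $N=|V|$ satisfies
$$q!/q^d\le N\le q!. \tag{2}$$

A *test* is a function $\eta:I\to[q]$, where $I\subseteq[h]\times[q]$ and $|I|\le c$. For $v\in V$ and $i\in[h]$ we say that

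- $v$ *agrees with $\eta$ in block $i$* if $v(r)=\eta(i,r)$ for all $r$ with $(i,r)\in I$;
- $v$ *escapes $\eta$ in block $i$* if $v(r)\notin\eta(I)$ for some $r$ with $(i,r)\in I$.

A tuple $j\in V^h$ agrees with $\eta$ if every $j_i$ agrees with $\eta$ in block $i$.

For a tuple of terms $\bar u=(u_1,\dots,u_q)$, write
$$\langle\bar u\rangle=f(u_1,f(u_2,\dots,f(u_q,0)\dots)),\qquad \bar u\circ v=(u_{v(1)},\dots,u_{v(q)}).$$

We use unary predicate names $D,R,F_{i,v},Q_\eta$ and binary names $J_i$ as abbreviations. Give the names distinct codes, forming an initial segment of $f(0,0),f(0,f(0,0)),\dots$. A name with code $\nu$, applied to $u$ or to $u,u'$, stands for $p(\nu,u,u)$ or $p(\nu,u,u')$. Let $\omega$ be the longest code. Every antecedent defined below, and the set $Z_j$ in Lemma 20, also contains the atom $p(0,\omega,\omega)$, which we do not display. All codes then occur in each of these antecedents.

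The $k$ variables form the tuples $\bar z=(z_1,\dots,z_q)$ and $\bar x_i=(x_{i,1},\dots,x_{i,q})$ for $i\in[h]$. For an injective test $\eta$ with domain $I$, obtain $\bar z_\eta$ from $\bar z$ by putting $x_{i,r}$ in position $\eta(i,r)$, for each $(i,r)\in I$. Define
$$\begin{aligned}
B&=\{D(\langle\bar u\rangle)\mid \bar u\text{ is a $q$-tuple of the $k$ variables}\}\cup\{J_i(\langle\bar z\rangle,\langle\bar x_i\rangle)\mid i\in[h]\},\\
B_0&=\{D(\langle\bar u\rangle)\mid\bar u\in\{z_1,\dots,z_q\}^q\},\\
\Delta_{i,v}(\bar u)&=\{J_i(\langle\bar u\rangle,\langle\bar u\circ v\rangle)\}\cup\{F_{i,v'}(\langle\bar u\rangle)\mid v'\in V,\ v'\ne v\}.
\end{aligned}$$

Let $K$ consist of the following clauses.

- **(K1)** For each injective test $\eta$, each $i\in[h]$ and $v\in V$, and each $b\in\Delta_{i,v}(\bar z_\eta)$:
$$B\cup\{F_{i,v'}(\langle\bar z\rangle)\mid v'\ne v,\ v'\text{ does not escape $\eta$ in block }i\}\to b.$$
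- **(K2)** For each injective test $\eta$:
$$B\cup\{R(\langle\bar z_\eta\rangle)\}\to Q_\eta(\langle\bar z\rangle).$$
- **(K3)** For each test $\eta$ and each $i\in[h]$:
$$B\cup\{F_{i,v}(\langle\bar z\rangle)\mid v\text{ agrees with $\eta$ in block }i\}\to Q_\eta(\langle\bar z\rangle).$$
- **(K4)** For each $I\subseteq[h]\times[q]$ with $|I|\le c$:
$$B\cup\{Q_\eta(\langle\bar z\rangle)\mid\eta:I\to[q]\}\to R(\langle\bar z\rangle).$$

The expression $T^*$ consists of $K$ and the $N^h$ clauses
$$G_j:\quad B_0\cup\bigcup_{i\in[h]}\Delta_{i,j_i}(\bar z)\to R(\langle\bar z\rangle)\qquad(j\in V^h).$$

Let $\kappa=\lceil N^{1/h}\rceil$. For a colouring $w:V\to[\kappa]$, the target $T_w$ consists of $K$ and the clauses
$$C_{w,g}:\quad B\cup\{F_{i,v}(\langle\bar z\rangle)\mid i\in[h],\ w(v)\ne g_i\}\to R(\langle\bar z\rangle)\qquad(g\in[\kappa]^h).$$

All these clauses are range restricted. If $g_i=w(j_i)$ for all $i$, then $C_{w,g}$ subsumes $G_j$ via $\bar x_i\mapsto\bar z\circ j_i$. Hence $T_w\models T^*$ for every $w$.

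For fixed $h$ there are $q^{O(1)}$ tests, and $\kappa^h\le2^hN$. So $T_w$ has at most $q^{O(1)}N^2$ clauses. Every clause above has $O(k^q)$ atoms, each of length $O(k^q)$. For large $q$, each $T_w$ and each $G_j$ therefore has length at most $k^{5q}$.

### 6.2 Proof of the bound

**Lemma 20** *For every $j\in V^h$, we have $T^*\setminus\{G_j\}\not\models G_j$.*

*Proof.* Let $Z_j$ consist of $B_0$ and the following atoms, for each $\bar u\in\{z_1,\dots,z_q\}^q$.

- If the entries of $\bar u$ are distinct, include $\Delta_{i,j_i}(\bar u)$ for every $i$, and $Q_\eta(\langle\bar u\rangle)$ for every test with which $j$ does not agree.
- If $\bar u$ has a repeated entry, include every $\Delta_{i,v}(\bar u)$, every $Q_\eta(\langle\bar u\rangle)$, and $R(\langle\bar u\rangle)$.

This set contains the antecedent of $G_j$ but not its consequent. By Lemma 1, it suffices to show that it is stable under the other clauses.

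Suppose $\theta$ sends the antecedent of $G_{j'}$ into $Z_j$, where $j'\ne j$. If the entries of $\bar z\theta$ were distinct, the $J_i$ atoms would force $j'=j$. So there is a repeated entry, and the consequent is present.

Now suppose $\theta$ sends the antecedent of a clause of $K$ into $Z_j$, and let $\bar u=\bar z\theta$. The $J_i$ atoms show that each $\bar x_i\theta$ is a rearrangement of $\bar u$. If $\bar u$ has a repeated entry, then so does every $\bar z_\eta\theta$, since fewer than $q$ different entries are available. The consequent is then present. Otherwise $\bar x_i\theta=\bar u\circ j_i$ for all $i$, and we check the four kinds of clause.

- (K1) The atom $F_{i,j_i}(\langle\bar u\rangle)$ is absent, so either $j_i=v$ or $j_i$ escapes $\eta$ in block $i$. In the first case, $\Delta_{i,v}(\bar z_\eta\theta)\subseteq Z_j$ whether or not this tuple has a repetition. In the second, take $(i,r)\in I$ with $j_i(r)\notin\eta(I)$. The distinct positions $\eta(i,r)$ and $j_i(r)$ of $\bar z_\eta\theta$ both contain $u_{j_i(r)}$, so the same inclusion holds.
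- (K2) If $j$ agreed with $\eta$, then $\bar z_\eta\theta=\bar u$ and the $R$ atom would be absent. So $j$ does not agree with $\eta$, and the consequent is present.
- (K3) If $j$ agreed with $\eta$, the antecedent would require the absent atom $F_{i,j_i}(\langle\bar u\rangle)$. Again the consequent is present.
- (K4) This case cannot occur, since $j$ agrees with some test with domain $I$. ■

**Corollary 21** *If $T^*\models H$ and $H$ has length less than $N^h$, then $H\not\models G_j$ for some $j$.*

*Proof.* Derive each clause $P\to b$ of $H$ from $T^*$ by forward chaining. A step using some $G_j$ adds a new atom $R(u)$ with $u\in Terms(P)$. So all the derivations together contain fewer than $N^h$ such steps, and some $G_j$ is never used. Then $T^*\setminus\{G_j\}\models H$, and Lemma 20 applies. ■

For a set of atoms $Z$ and a term $u$, put $V_i(u)=\{v\in V\mid F_{i,v}(u)\notin Z\}$.

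**Lemma 22** *Let $Z$ be stable under $T^*$, let $B\theta\subseteq Z$ (including the undisplayed atom), and let $u=\langle\bar z\rangle\theta$. If $|V_i(u)|\le\lambda$ for every $i$, then $R(u)\in Z$.*

*Proof.* Put $\Gamma(i,r)=\{v(r)\mid v\in V_i(u)\}$. We first choose $I\subseteq[h]\times[q]$, with $|I|\le c$, such that

1. the sets $\Gamma(i,r)$ for $(i,r)\in I$ are pairwise disjoint;
2. any two distinct members of $V_i(u)$ differ at some $r$ with $(i,r)\in I$.

There are at most $c$ pairs to separate, and we add one element to $I$ for each in turn. The sets $\Gamma$ already chosen contain at most $c\lambda$ numbers. For fixed $i$, each number belongs to $\Gamma(i,r)$ for at most $\lambda$ values of $r$, because the members of $V_i(u)$ are permutations. Thus condition 1 excludes at most $c\lambda^2=d$ values of $r$. The pair differs in more than $d$ places, so a choice remains.

By (K4), it suffices to prove $Q_\eta(u)\in Z$ for every $\eta:I\to[q]$. If, for some $i$, no member of $V_i(u)$ agrees with $\eta$ in block $i$, this follows from (K3).

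Otherwise choose an agreeing $j_i\in V_i(u)$ for every $i$. Then $\eta(i,r)\in\Gamma(i,r)$ throughout $I$, so $\eta$ is injective by condition 1. Let $v'\in V_i(u)$ with $v'\ne j_i$. By condition 2, there is $(i,r)\in I$ with $v'(r)\in\Gamma(i,r)\setminus\{\eta(i,r)\}$. By condition 1 this value is outside $\eta(I)$, so $v'$ escapes $\eta$ in block $i$.

Hence (K1) applies with $v=j_i$, and gives $\Delta_{i,j_i}(\bar z_\eta\theta)\subseteq Z$ for every $i$. Now apply $G_j$ with $\bar z\mapsto\bar z_\eta\theta$. The required $D$ atoms are in $B\theta$, so $R(\langle\bar z_\eta\rangle\theta)\in Z$. Finally, (K2) gives $Q_\eta(u)\in Z$. ■

**Lemma 23** *Suppose a clause $P\to b$ of length $L$ is not implied by $T^*$. For a uniformly random colouring $w$,*
$$\Pr[\,T_w\models P\to b\,]\le hL\,N^{-h-1}.$$

*Proof.* Let $Z$ be the result of forward chaining from $P$ with $T^*$. It is independent of $w$, has at most $L$ terms, and does not contain $b$. If $T_w\models P\to b$, then $Z$ is not stable under $T_w$. So some $\theta$ sends the antecedent of some $C_{w,g}$ into $Z$, while $R(u)\notin Z$ for $u=\langle\bar z\rangle\theta$.

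By Lemma 22, $|V_i(u)|>\lambda$ for some $i$. The antecedent of $C_{w,g}$ forces every member of $V_i(u)$ to have colour $g_i$. A fixed set of more than $\lambda$ elements is monochromatic with probability at most $\kappa^{-\lambda}\le N^{-h-1}$. There are at most $hL$ choices of $i$ and $u$. ■

**Theorem 24** *For every $\varepsilon>0$ there are infinitely many $k$ with the following property. Take any deterministic algorithm that exactly learns range restricted Horn expressions over $\Sigma$, using Horn expressions over $\Sigma$ as hypotheses. There is a target with at most $k$ variables per clause and length at most $k^{\varepsilon k}$, and a valid choice of counterexamples, for which the queries and the output have total length at least $k^{(1-\varepsilon)k}$. Each counterexample either has length at most $k^{\varepsilon k}$, or is a clause of the hypothesis that the target does not imply.*

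*Proof.* Choose $h\ge2$ with $5/(h+1)\le\varepsilon$, and let $q$ be large. Then $k^{5q}\le k^{\varepsilon k}$. By (2), $\log N=(1-o(1))\,q\log k$. So $N>h$ and $N^h\ge k^{(h-1)q}\ge k^{(1-\varepsilon)k}$.

Regard the output as a final equivalence query. While the total length of the queries, including the current one, is less than $N^h$, answer as follows.

- Answer a membership query according to $T^*$.
- Given a hypothesis $H$, return a clause of $H$ not implied by $T^*$, if there is one. Otherwise return some $G_j$ not implied by $H$, which exists by Corollary 21.

These answers do not depend on $w$, and they accept no hypothesis. Every clause they declare to be implied is implied by every $T_w$. The clauses they declare not to be implied have total length less than $N^h$. By Lemma 23, the probability that $T_w$ implies one of them is at most $h/N<1$.

Fix $w$ for which all the answers are correct. With target $T_w$, the algorithm cannot finish before the total length reaches $N^h$. From then on, answer according to $T_w$, always choosing a clause of $T_w$ or of the hypothesis as the counterexample. ■

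**Corollary 25** *Let $\gamma<1$. No algorithm as in Theorem 24 whose hypotheses are always implied by the target runs in time $k^{\gamma k}\,\mathrm{poly}(\|T\|,\ell)$. The same holds for algorithms whose individual hypothesis clauses have length polynomial in $\|T\|$.*

*Proof.* For either kind of algorithm, the run given by Theorem 24 has $\|T\|,\ell\le k^{O(\varepsilon k)}$. The proposed time bound is then $k^{(\gamma+O(\varepsilon))k}$. This is less than $k^{(1-\varepsilon)k}$ for small $\varepsilon$ and large $k$. ■

## 7 Comparison of results

| | Class | $EntEQ$ | $EntMQ$ |
|---|---|---|---|
| [Kha99b] | range restricted | $O(mst^{t+a})$ | $O(ms^2t^{t+a}e^{a+1}+m^2s^2t^{3t+2a})$ |
| [AK00] | range restricted | $O(mst^{t+a})$ | $O(ms^2t^{t+a}e^{a+1}+m^2s^2t^{2t+k+2a})$ |
| [AK02] | closed | $O(mst^{k+a})$ | $O(ms^2t^{k+a}e^{a+1}+m^2s^2t^{3k+2a})$ |
| Theorems 18, 19 | closed | $O(k^kms^2t^{2a})$ | $O(k^kms^4t^{2a}e^{2a+1}+k^{2k}m^2s^5t^{5a+2}e^a)$ |

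In the earlier bounds, the exponent of $t$ grows with $k$ or with $t$ itself. In the new bounds it depends only on $a$, and the same is true of the running time. The remaining polynomial factors are larger, so the bounds of [AK02] can still be smaller when $k$ is very small or close to $t$. We do not treat the fully inequated expressions of [AK00].

For learners whose hypotheses are implied by the target, Theorem 18 and Corollary 25 determine the optimal dependence of the running time on $k$ to be $k^{\Theta(k)}$. The constant in the exponent lies between 1 and 2. The lower bound concerns the total length of the queries, and does not bound their number. Corollary 25 also leaves out learners that increase $\ell$, and with it their time allowance, by proposing very long incorrect clauses.
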